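# Metric Learning via Cross-Validation: Unknown Dimension and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation metric learning estimates the central mean subspace of a multiple-index model by minimizing the leave-one-out error of a kernel smoother over Mahalanobis metrics. Dai, Chen, Li and Lin (2022) obtained the rate $n^{-2/(r_0+4)}$ for the directions when the structural dimension $r_0$ is known. For the Gaussian kernel with equal weights, we improve this result in two ways. First, $r_0$ need not be known. With no rank constraint, the learned metric has $r_0$ eigenvalues of exact order $n^{2/(r_0+4)}$, and the others stay bounded. Second, at the rank thus selected, the error of the directions is $O_p(n^{-1/2}+n^{-4/(r_0+4)})$ for a smooth design. We identify its limit in every dimension and show that this rate is exact. Under the linearity condition the second term disappears, and the estimator is root-$n$ asymptotically normal for every $r_0$. The link function needs only two derivatives.

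*Key words and phrases:* Asymptotic normality; Bandwidth matrix; Multiple-index model; Sufficient dimension reduction.

## 1. Introduction

A kernel smoother predicts a response from nearby observations, so its accuracy depends on how distance is measured. A Mahalanobis metric $\{(x-x')^\top M(x-x')\}^{1/2}$ specifies both the directions that matter and the amount of smoothing along each. Weinberger and Tesauro (2007) proposed learning $M$ from the leave-one-out error of the smoother.

We study the learned metric in the multiple-index model
$$Y=g(L_0^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{1.1}$$
Here $X\in\mathbb R^p$ with $p$ fixed, the link $g$ is unknown, and $L_0$ has $r_0$ orthonormal columns, $1\le r_0<p$. These columns span the central mean subspace (CMS) of Cook and Li (2002). Dai et al. (2022) introduced *cross-validation metric learning* (CVML) for this model. Taking $r_0$ as known and the bandwidths as tending to zero, they derived an expansion of the criterion and the rate $n^{-2/(r_0+4)}$ for the directions.

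Faster rates are known for related procedures. For $r_0=1$, Härdle et al. (1993) proved root-$n$ normality for joint cross-validation over shrinking neighborhoods of the true direction. The minimum average variance estimators (Xia et al., 2002; Xia, 2007, 2008) use prescribed bandwidths. In particular, Xia (2007) obtained a bias bound of fourth order in the bandwidth, assuming four derivatives, and root-$n$ normality in dimensions up to three. Dalalyan et al. (2008) reached the root-$n$ rate up to logarithms for $r_0\le4$. Huang and Chiang (2017) selected the dimension, basis and bandwidth by one criterion, using kernels of suitably high order. Ma and Zhu (2012, 2014) developed doubly robust estimating equations and efficiency bounds.

Less is known about a metric learned without a rank constraint. Hall et al. (2007) showed that cross-validation of a diagonal bandwidth matrix smooths out predictors that are independent of the response and of the relevant predictors. Conn and Li (2019) and Moriyama (2026) treated full bandwidth matrices, with prediction error as the target. For kernel ridge regression, Chen et al. (2023) proved that a learned linear map consistently recovers the CMS and its dimension. Their main theorem assumes that the components of $X$ in the CMS and in its complement are independent.

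In this paper, we show that the spectrum of the unconstrained CVML metric reveals $r_0$, with no independence assumption (Theorem 1). We then expand the estimated directions, including their leading bias (Theorem 2). This gives the exact rate and the limit law in every dimension (Corollary 1). We use no pilot estimator, trimming or higher-order kernel. To our knowledge, both the spectral separation and these limit laws are new.

Our results concern the Gaussian kernel with equal weights, which is the version implemented by Dai et al. (2022). Their theory allows other kernels and weights and needs four moments of the error, whereas we assume all moments.

Section 2 states the results, Section 3 gives two examples and Section 4 concludes. The conditions are listed in the Appendix, and the proofs follow in the Supplementary Material.

## 2. Cross-validation metric learning with unknown dimension

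Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and put $X_{ij}=X_j-X_i$. For a positive semi-definite $M$, let $K_{ii}=0$ and
$$K_{ij}=\exp(-X_{ij}^\top MX_{ij}/2)\quad(j\ne i),\qquad S_i=\sum_jK_{ij},\qquad W_{ij}=K_{ij}/S_i .$$
The criterion is
$$\mathrm{CM}_n(M)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_jW_{ij}Y_j\Big)^2. \tag{2.1}$$
Denote the eigenvalues of $M$ by $\lambda_1(M)\ge\dots\ge\lambda_p(M)$. Let $\hat M_k$ be any minimizer of (2.1) over the compact set
$$\mathcal M_k=\{M\succeq0:\ \operatorname{rank}M\le k,\ \lambda_1(M)\le n^2\}.$$
Thus every bandwidth in $[1/n,\infty]$ is allowed.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, dots denote derivatives, and
$$h=n^{-1/(r_0+4)}.$$
The number $h$ is used only in the analysis. Let the columns of $L(M)$ be $r_0$ leading orthonormal eigenvectors of $M$. As in Dai et al. (2022), the error is measured by $m(L,L_0)=\|L_0^\top(I-LL^\top)\|$.

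### 2.1. Estimating the directions in CMS

**Theorem 1 (Consistency and spectral separation).** *Assume (A1)–(A4) in the Appendix. There is a constant $C$ such that, with probability tending to one, every $M\in\mathcal M_p$ with $\mathrm{CM}_n(M)\le \mathrm{CM}_n(h^{-2}L_0L_0^\top)$ satisfies*
$$C^{-1}h^{-2}\le\lambda_{r_0}(M)\le\lambda_1(M)\le Ch^{-2},\qquad \lambda_{r_0+1}(M)\le C, \tag{2.2}$$
$$m\{L(M),L_0\}\le Ch^2. \tag{2.3}$$
*In particular, this holds for every $\hat M_k$ with $r_0\le k\le p$.*

So the earlier rate $h^2$ already holds with no knowledge of $r_0$, and the order of the bandwidths follows from the minimization itself. At the correct rank, the rate is faster.

Complete $L_0$ to an orthogonal matrix $(L_0,L_\perp)$, and set
$$U=L_0^\top X,\quad V=L_\perp^\top X,\quad \mu(u)=E(V\mid U=u),\quad \xi=V-\mu(U),$$
$$Z=\operatorname{vec}\{\dot g(U)\xi^\top\},\qquad \Gamma=E(ZZ^\top),\qquad \Lambda=E\{\sigma^2(U)ZZ^\top\},$$
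where $\sigma^2(U)=E(\epsilon^2\mid X)$. Metrics of rank $r_0$ whose range is near the CMS have the unique form
$$M(G,D)=h^{-2}(L_0+L_\perp D^\top)\,G\,(L_0+L_\perp D^\top)^\top ,$$
with $G$ positive definite and $D\in\mathbb R^{r_0\times(p-r_0)}$. The matrix $D$ is the error in the directions.

To describe the bias, let $q$ be the density of $U$, $\mathcal O=\{q>0\}$ and $\ell=\dot q/q$. Let $T\sim N(0,G^{-1})$ be independent of $U$, and put $c_G=(4\pi)^{-r_0/2}(\det G)^{1/2}$. Define
$$\psi(u,t)=\tfrac12t^\top\ddot g(u)t+\{\dot g(u)^\top t\}\{\ell(u)^\top t\},\qquad \beta_G(u)=E\psi(u,T),$$
$$\gamma_G(u,t)=\{\psi(u,t)-\beta_G(u)\}\dot\mu(u)t+\tfrac12\{\dot g(u)^\top t\}\,\ddot\mu(u)[t,t],$$
where $\dot\mu$ is the Jacobian and $\ddot\mu[t,t]$ is the second derivative along $t$. Finally, let
$$\mathcal R(G)=E\beta_G^2(U)+c_G\int_{\mathcal O}\sigma^2(u)\,du,$$
$$b(G)=E\{\beta_G(U)\,GT\,\gamma_G(U,T)^\top\}-\frac{c_G}2\int_{\mathcal O}\sigma^2(u)\dot\mu(u)^\top du. \tag{2.4}$$

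**Theorem 2 (Asymptotic expansion).** *Assume (A1)–(A4). Then $\Gamma$ is nonsingular, $\hat M_{r_0}=M(\hat G,\hat D)$ with probability tending to one, and $m\{L(\hat M_{r_0}),L_0\}=\|\hat D\|\{1+o_p(1)\}$. Moreover,*
$$\operatorname{vec}\hat D=\Gamma^{-1}\frac1n\sum_{i=1}^n\epsilon_iZ_i+b_n+o_p(n^{-1/2}), \tag{2.5}$$
*where $b_n$ can be taken as follows.*

*(i) In general, $b_n=o_p(n^{\delta}h^3)$ for every $\delta>0$.*

*(ii) If (A5) holds, then $\mathcal R$ has a unique positive definite minimizer $G_*$, $\hat G\to G_*$ in probability, and $b_n=h^4\{\Gamma^{-1}\operatorname{vec}b(G_*)+o_p(1)\}$.*

*(iii) If $\mu$ is affine, then $b_n=0$.*

Part (i) alone improves the exponent $2/(r_0+4)$ for every $r_0$. The hypothesis of part (iii) is the linearity condition of Li (1991).

**Corollary 1 (Rate of convergence).** *Put $b_*=\Gamma^{-1}\operatorname{vec}b(G_*)$ and $\Xi=\Gamma^{-1}\Lambda\Gamma^{-1}$. Under (A1)–(A5),*
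$$m\{L(\hat M_{r_0}),L_0\}=O_p\big(n^{-1/2}+n^{-4/(r_0+4)}\big),$$
*and*
$$\begin{aligned}
\sqrt n\,\operatorname{vec}\hat D&\to_d N(0,\Xi)&&\text{if } r_0\le3,\\
\sqrt n\,\operatorname{vec}\hat D&\to_d N(b_*,\Xi)&&\text{if } r_0=4,\\
n^{4/(r_0+4)}\operatorname{vec}\hat D&\to_p b_*&&\text{if } r_0\ge5.
\end{aligned}$$
*Under (A1)–(A4) and the linearity condition, the first limit holds for every $r_0$.*

Example 3.1 has $b_*\ne0$ for all $p>r_0\ge1$. Hence neither the rate nor the threshold $r_0=4$ can be improved for this estimator.

**Remark 1.** The expansion of Dai et al. (2022) has a remainder $o_p(h^4)$ in the criterion, so it cannot resolve directional errors below order $h^2$. We therefore expand the gradient. Equal weights matter here. With a weight function $w$, the part of their leading term that is linear in $D$ is proportional to $E\{w(X)\beta_G(U)\dot g(U)^\top D\xi\}$. This vanishes for constant $w$, but need not vanish otherwise.

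**Remark 2.** If $\sigma^2$ is constant, then $\Xi=\sigma^2\Gamma^{-1}$, which is the efficiency bound of Ma and Zhu (2014). Estimating equations can exploit a known form of $\mu$ (Ma and Zhu, 2012). CVML does not use the linearity condition in its construction, yet under that condition it attains the bound in every dimension.

### 2.2. Determining the dimension of CMS

By (2.2), one unconstrained fit suffices to choose the rank.

**Algorithm 1: Dimension, directions and bandwidths**

1. Compute $\hat M_p$.
2. Set $\hat r=\#\{k:\lambda_k(\hat M_p)>\log n\}$.
3. Compute $\hat M_{\hat r}$ and return its spectral decomposition $\hat L\hat H^{-2}\hat L^\top$.

**Proposition 1.** *Under (A1)–(A4), $P(\hat r=r_0)\to1$. Consequently, Theorem 2 and Corollary 1 hold with $\hat M_{\hat r}$ in place of $\hat M_{r_0}$.*

## 3. Examples

**Example 3.1 (The rate is exact).** Let $U\in\mathbb R^{r_0}$ and $\xi\in\mathbb R^{p-r_0}$ be independent, each with density proportional to $(1-\|\cdot\|^2)_+^3$. Take a smooth, nonzero $\chi\ge0$ supported in $\{\|u\|<1/2\}$, and let $V=(\chi(U),0,\dots,0)^\top+\xi$. On the unit ball, let $g(u)=(\|u\|^2-1/4)_+^3$ and $\sigma^2(u)=2+u_1$, with conditionally normal errors.

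The density of $X$ is $C^2$ with compact support, and (A1)–(A5) hold. The first term of (2.4) vanishes, because $\beta_G=0$ on the support of $\chi$. Integration by parts gives, for every $G$,
$$b(G)_{11}=-\frac{c_G}2\int(2+u_1)\,\partial_1\chi(u)\,du=\frac{c_G}2\int\chi(u)\,du>0 .$$

**Example 3.2 (Root-$n$ rate in every dimension).** Let $X$ be uniform on an ellipsoid, with $p-r_0\ge4$. Then $\mu$ is affine, and after an affine change of variable $q(u)\propto(1-\|u\|^2)_+^{(p-r_0)/2}$. Thus (A1) and (A2) hold. They also hold, for any $p>r_0$, if $X$ has an elliptically contoured $C^2$ density with compact support. In both cases, Algorithm 1 is root-$n$ asymptotically normal whenever (A3) and (A4) hold.

## 4. Discussion

Cross-validation over all metrics finds the structural dimension through a gap in the spectrum. Refitting at that rank squares the previously known error bound, down to the parametric rate. The exactness in Corollary 1 concerns CVML and is not a minimax statement. We have not determined whether (2.3) is sharp when the rank is overspecified, or whether gradient algorithms reach the minimizers studied here.

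## Appendix: Assumptions and remarks

**(A1)** [*Design of $X$.*] The density $f_X$ is bounded, has bounded support, and satisfies $\int|f_X(x+t)-f_X(x)|\,dx\le C\|t\|$.

**(A2)** [*Design of the indices.*] The function $\sqrt q$ is Lipschitz on $\mathbb R^{r_0}$, and $\sqrt{q(u)}\,\|\mu(u')-\mu(u)\|\le C\|u'-u\|$ for $u,u'\in\mathcal O$.

**(A3)** [*Link function and identifiability.*] The link $g$ is twice differentiable with bounded second derivatives, and $E\{\dot g(U)\dot g(U)^\top\}$ is nonsingular.

**(A4)** [*Moments of errors.*] $E(\epsilon^2\mid X)=\sigma^2(U)$, with $\sigma^2$ continuous and bounded away from zero. For every $k$, $E(|\epsilon|^k\mid X)$ is bounded.

**(A5)** [*Smooth design.*] On $\mathcal O$, the function $\mu$ is Lipschitz and $C^2$, and $\sqrt q\,\|\ddot\mu\|$ is bounded. For some $\alpha>0$, the set $\{0<q<t^2\}$ can be covered by $O(t^{\alpha-r_0})$ cubes of side $t$ as $t\downarrow0$.

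Conditions (A1) and (A2) hold whenever $f_X$ is $C^2$ on $\mathbb R^p$ with compact support. Indeed, $\sqrt{f_X}$ is then Lipschitz, by the inequality $\|\dot f_X\|^2\le2\sup\|\ddot f_X\|\,f_X$ (Glaeser, 1963). In the coordinates $(u,v)$, the map $\Phi(u)=\sqrt{f_X(u,\cdot)}$ is therefore Lipschitz into $L^2(dv)$, and its norm is $\sqrt{q(u)}$. The unit vector $\Phi/\sqrt q$ changes by at most $C\|u'-u\|/\sqrt{q(u)}$ between $u$ and $u'$. Since $\mu$ is a bounded quadratic function of this vector, (A2) follows.

Condition (A2) excludes a jump of $q$ at its boundary. If $f_X$ is $C^2$ only inside its support, choose a $C^2$ function $w:\mathbb R^p\to[0,1]$ compactly supported in the interior, with $E\{w(X)\dot g(U)\dot g(U)^\top\}$ nonsingular. Keep observation $i$ with probability $w(X_i)$. The retained sample follows (1.1) with density proportional to $wf_X$. Theorem 1, Theorem 2(i) and the consistency of $\hat r$ then apply to it.

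The covering requirement in (A5) holds if $\mathcal O$ is convex and $q$ is bounded below by a multiple of some power of the distance to $\partial\mathcal O$.

## Supplementary Material

### S1. Notation and lemmas

Write $r=r_0$, so that $nh^4=h^{-r}$. Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. We write $a\prec a'$, or $a=O_\prec(a')$, if for every $\delta>0$, whp $|a|\le n^\delta a'$ simultaneously for all indices and parameters involved. In particular, $O_\prec(\sqrt{nh})=o_p(\sqrt n)$.

Let $f(x)=g(L_0^\top x)$ and $f_i=f(X_i)$. Let $\mathbf f$, $Y$ and $\epsilon$ denote the sample vectors, and let $q_i,\mu_i,\sigma_i,\dot g_i$ denote values at $U_i$. Put
$$B=(W-I)\mathbf f,\qquad R(M)=\|B\|^2+\sum_{i,j}W_{ij}^2\sigma_j^2 .$$
Since $\mathcal O$ is bounded, $E\{1/q(U)\}<\infty$ and $P\{q(U)<t\}\le Ct$.

Uniformity is always obtained in the same way. Each family to which we apply a tail bound is indexed by a nonrandom subset of a ball of radius $n^C$ in a fixed dimension, and is $n^C$-Lipschitz in the index. For $W$ and its derivatives, this holds because $\log K_{ij}$ is linear in $M$ with bounded coefficients. Our tail probabilities are smaller than every power of $n$, and our deviation levels exceed $n^{-C}$. A union bound over a net of polynomial size therefore makes them uniform.

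**Lemma 1.** *Given a $\sigma$-field $\mathcal F$, let $e_1,\dots,e_n$ be independent and centered, with moments of each order bounded by constants. For $\mathcal F$-measurable families of vectors $a$ and matrices $A$ as above,*
$$a^\top e\prec\|a\|+1,\qquad e^\top Ae-E(e^\top Ae\mid\mathcal F)\prec\|A\|+1,\qquad \|Ae\|\prec\|A\|+1 .$$

*Proof.* By Whittle (1960), for $k\ge2$ the conditional $k$th absolute moments of the first two quantities are at most $C_k\|a\|^k$ and $C_k\|A\|^k$. Apply Markov's inequality with $k$ large. The third bound follows from the second, applied to $A^\top A$. ∎

The next lemma adapts the cone argument of Stone (1977).

**Lemma 2.** *For every $M\succeq0$ and every design, $\|W\|_{\rm op}^2\le C\log n$.*

*Proof.* Fix $j$ and put $z_i=M^{1/2}(X_i-X_j)$. Partition $\mathbb R^p$ into a fixed number of cones of angular diameter at most $\pi/3$. Within each cone, order the points $z_i$, $i\ne j$, by norm.

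If $z_l$ precedes $z_i$, then $\|z_i-z_l\|\le\|z_i\|$, so $K_{il}\ge K_{ij}$. The $k$th point thus has $W_{ij}\le1/k$. Hence the column sums of $W$ are at most $C\log n$. The row sums equal one, and the Schur test gives the claim. ∎

Fix an arbitrarily large $C_0$, and let $\mathcal G=\{G:C_0^{-1}I\preceq G\preceq C_0I\}$. Put $U_{ij}=U_j-U_i$, $V_{ij}=V_j-V_i$ and $t_{ij}=U_{ij}/h$. Let $s_i=1/(1+S_i)$, always evaluated at $M(G,0)$. The letter $Q$ denotes a monomial on $\mathbb R^r$ of degree at most six.

**Lemma 3.** *Whp, the following hold at $M(G,0)$ for all $G\in\mathcal G$ and all $i,j$.*

*(a) $W_{ij}\le2s_i$ and $B_i^2\le Cs_i$. The sum of $s_i$ over the points $U_i$ in any cube of side $h$ is at most $C$. Consequently, $\sum_is_i\le Cnh^4$ and $R\{M(G,0)\}\le Cnh^4$.*

*(b) If $q_i\ge h^2$, then $s_i\asymp h^4/q_i$ and*
$$\Big|\sum_jW_{ij}Q(t_{ij})-EQ(T)\Big|+\Big\|\sum_jW_{ij}Q(t_{ij})\xi_j\Big\|\le Chq_i^{-1/2}.$$

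*Proof.* By (A2),
$$|q(u+ht)-q(u)|\le C\{h\|t\|\sqrt{q(u)}+h^2\|t\|^2\}.$$
Given $U_i$, the variables $K_{ij}Q(t_{ij})$, $j\ne i$, are independent and bounded, with total variance at most $Ch^{-4}(q_i+h^2)$. By Bernstein's inequality, except with probability $2e^{-c/h}$,
$$h^4\sum_jK_{ij}Q(t_{ij})=\int Q(t)e^{-t^\top Gt/2}q(U_i+ht)\,dt+O\{h^{3/2}(q_i+h^2)^{1/2}\}. \tag{S.1}$$
With a factor $\xi_j$ in the sum, the same holds with the integral replaced by zero. Work on the event where these bounds hold uniformly.

Suppose $q_i\ge h^2$. Then $q(U_i+ht)\ge q_i/4$ for $\|t\|\le c$, so (S.1) gives $h^4S_i\asymp q_i$. Apply (S.1) to $Q-EQ(T)$, replace $q(U_i+ht)$ by $q_i$ at a cost $O(h\sqrt{q_i})$, and divide by $h^4S_i$. Together with the version containing $\xi_j$, this proves (b). Taylor's formula and (b) give $|B_i|\le Ch^2q_i^{-1/2}\le Cs_i^{1/2}$.

If $q_i<h^2$, then Jensen's inequality and (S.1) give
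$$B_i^2\le Ch^2S_i^{-1}\sum_jK_{ij}\|t_{ij}\|^2\le C/S_i .$$
As $B_i$ is bounded, again $B_i^2\le Cs_i$.

Next, $W_{ij}\le\min(1,1/S_i)\le2s_i$. The rest is the usual cell count (Györfi et al., 2002, Chapter 5). If a cube of side $h$ contains $k$ points, each has $1+S_i\ge ck$, and $O(h^{-r})$ cubes cover $\mathcal O$. ∎

### S2. Proof of Theorem 1

**Step 1: from the criterion to the risk.** We have
$$n\,\mathrm{CM}_n(M)-\|\epsilon\|^2=\|B\|^2+2B^\top(W-I)\epsilon+\epsilon^\top(W^\top W-2W)\epsilon .$$
Since $W$ has zero diagonal, the conditional mean given the design is $R(M)$. Lemmas 1 and 2 give, uniformly on $\mathcal M_p$,
$$n\,\mathrm{CM}_n(M)-\|\epsilon\|^2-R(M)\prec R(M)^{1/2}+1. \tag{S.2}$$
Whp the left side is thus at most $R(M)/2+h^{-r}$ in absolute value. By Lemma 3(a) with $G=I$, every $M$ in the theorem satisfies $R(M)\le Cnh^4$. Hence
$$\|B\|^2+\|W\|^2\le Cnh^4=Ch^{-r}. \tag{S.3}$$
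We show that whp (S.3) implies (2.2) and (2.3).

**Step 2: kernel averages.** For $M\in\mathcal M_p$, put
$$\Sigma=(I+M)^{-1},\quad v=(\det\Sigma)^{1/2},\quad \tau=\operatorname{tr}(L_0^\top\Sigma L_0),\quad K(t)=e^{-t^\top Mt/2}.$$
Let $\mathcal B$ be a fixed centered ball, of radius at least one, containing all differences of support points. On $\mathcal B$ we have $K(t)\le C\exp(-t^\top\Sigma^{-1}t/2)$ and $\|L_0^\top t\|^2\le\tau\,t^\top\Sigma^{-1}t$. Therefore
$$\int_{\mathcal B}K\le Cv,\qquad K(t)^{1/2}\|L_0^\top t\|^k\le C\tau^{k/2}\quad(t\in\mathcal B,\ k=1,2). \tag{S.4}$$

Let $\nu_t(dx)=f_X(x)f_X(x+t)\,dx$, so that
$$E\Psi(X_1,X_2)=\int_{\mathcal B}\int\Psi(x,x+t)\,\nu_t(dx)\,dt.$$
By (A1), the map $t\mapsto\nu_t$ is bounded and Lipschitz in total variation. By (A3), $\int\dot g(L_0^\top x)\dot g(L_0^\top x)^\top\nu_0(dx)$ is positive definite. For $\|t\|,\|t_1\|\le\eta$,
$$f(x+t)-f(x+t_1)=\{\dot g(L_0^\top x)+O(\eta)\}^\top L_0^\top(t-t_1).$$
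We can thus fix $\eta\in(0,1)$ so that, for all such $t$ and $t_1$,
$$\nu_t(\mathbb R^p)\ge c,\qquad\int\{f(x+t)-f(x+t_1)\}^2\nu_t(dx)\ge c\|L_0^\top(t-t_1)\|^2. \tag{S.5}$$

On the ellipsoid $\mathcal E=\{t:t^\top\Sigma^{-1}t\le\eta^2\}$, we have $\|t\|\le\eta$ and $K\ge e^{-1/2}$. Its volume is a constant times $v$, and $\int_{\mathcal E}tt^\top dt$ is a constant times $v\Sigma$. Integrating (S.5) over $\mathcal E$ with $t_1=0$ gives
$$EK_{12}^2\ge cv,\qquad E\{K_{12}(f_1-f_2)^2\}\ge cv\tau .$$

For a symmetric $\Psi$ with $|\Psi|\le a$, let $\bar\Psi$ be the average of $\Psi(X_i,X_j)$ over $i\ne j$. Bernstein's inequality for U-statistics (Hoeffding, 1963, Section 5) states that
$$P(|\bar\Psi-E\Psi|>x)\le2\exp\{-cnx^2/(E\Psi^2+ax)\}.$$
Suppose that $v\ge h^{r+1}$ and $|\Psi(x,x+t)|\le aK(t)^{1/2}$. Then $E\Psi^2\le Ca^2v$ and $nvh^2\ge1/h$. So, except with probability $2e^{-c/h}$,
$$|\bar\Psi-E\Psi|\le avh. \tag{S.6}$$
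Apply this with $a=1$ and, using (S.4), with $a=C\tau$. Apply also the ordinary Bernstein inequality to $S_i$ given $X_i$. Whp, for all $M\in\mathcal M_p$ with $v\ge h^{r+1}$,
$$\max_iS_i\le Cnv,\quad\sum_{i,j}K_{ij}^2\ge cn^2v,\quad\sum_{i,j}K_{ij}(f_i-f_j)^2\ge cn^2v\tau. \tag{S.7}$$

**Step 3: the eigenvalues.** By (S.7), $\|W\|^2\ge c/v$ whenever $v\ge h^{r+1}$. To exclude smaller $v$, note that $s\mapsto S_i(sM)$ is log-convex. Hence
$$\sum_jW_{ij}(sM)^2=S_i(2sM)/S_i(sM)^2$$
is nondecreasing in $s\ge0$. If $v(M)<h^{r+1}$, choose $s\in(0,1)$ with $v(sM)=h^{r+1}$. Then $\|W(M)\|^2\ge\|W(sM)\|^2\ge ch^{-r-1}$, contradicting (S.3). So (S.7) applies, and (S.3) yields $v\ge ch^r$.

The symmetry of $K_{ij}$ gives the standard Dirichlet-form identity: for any vector $\phi$,
$$\sum_{i,j}K_{ij}(\phi_i-\phi_j)(f_i-f_j)=-2\sum_iS_i\phi_iB_i\le Cn^2vh^2\max_i|\phi_i|. \tag{S.8}$$
The inequality uses (S.3), (S.7) and Cauchy–Schwarz. Taking $\phi=\mathbf f$ and comparing with (S.7) gives $\tau\le Ch^2$.

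The sum of the $r$ smallest eigenvalues of $\Sigma$ is at most $\tau$. Thus $1+\lambda_k\ge ch^{-2}$ for $k\le r$. On the other hand,
$$\prod_{k=1}^p(1+\lambda_k)=v^{-2}\le Ch^{-2r}.$$
These two facts prove (2.2).

**Step 4: the directions.** Let $P=L(M)L(M)^\top$ and $m=\|L_0^\top(I-P)\|$. We may assume $m\ge h^2$. We use (S.8) with the test function
$$\phi(x)=f(x)-f(Px).$$
On bounded sets, both $\phi$ and its gradient $L_0\dot g(L_0^\top x)-PL_0\dot g(L_0^\top Px)$ are $O(m)$. Let
$$\Psi(x,x')=K(x'-x)\{\phi(x')-\phi(x)\}\{f(x')-f(x)\}.$$
By (S.4), the bound (S.6) applies with $a=Cm\sqrt\tau\le Cmh$. It is uniform because the eigenvalue gap makes $P$ Lipschitz on the set (2.2). Together with (S.8), it gives
$$E\Psi\le Cvmh^2. \tag{S.9}$$

For a lower bound, write $t_1=Pt$ and $t_2=t-t_1$. Since $f(x)=\phi(x)+f(Px)$, symmetry gives $E\Psi=E_1-2E_2$, where
$$E_1=\int_{\mathcal B}K(t)\int\{\phi(x+t)-\phi(x)\}^2\,\nu_t(dx)\,dt,$$
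$$E_2=\int_{\mathcal B}K(t)\int\phi(x)\{f(Px+t_1)-f(Px)\}\,\nu_t(dx)\,dt .$$
On $\mathcal E$ we have $\|t_1\|\le Ch$, so
$$\phi(x+t)-\phi(x)=f(x+t)-f(x+t_1)+O(mh).$$
Also, (2.2) gives $(I-P)\Sigma(I-P)\succeq c(I-P)$. By (S.5),
$$E_1\ge c\int_{\mathcal E}\|L_0^\top t_2\|^2dt-Cvm^2h^2\ge cvm^2 .$$

In $E_2$, replace the braces by $\dot f(Px)^\top t_1$, and replace $\nu_t$ by $\nu_{t_2}$. The error is at most
$$Cm\int_{\mathcal B}K(t)\|t_1\|^2dt\le Cmv\operatorname{tr}(P\Sigma)\le Cmvh^2.$$
The resulting integral vanishes, since it is odd under $t_1\mapsto-t_1$ and this reflection preserves $K$ and $\mathcal B$. Thus $E\Psi\ge cvm^2-Cvmh^2$. With (S.9), this gives $m\le Ch^2$. ∎

### S3. Proof of Theorem 2

Since $X$ has a density, $\operatorname{Cov}(V\mid U)$ is almost surely positive definite. So $E\{\dot g(U)^\top\Delta\xi\}^2=0$ forces $\Delta^\top\dot g(U)=0$ almost surely, and then $\Delta=0$ by (A3). Hence $\Gamma$ is nonsingular.

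Write $\hat M_r=\hat L\hat H^{-2}\hat L^\top$, $A_1=L_0^\top\hat L$ and $A_2=L_\perp^\top\hat L$. Then $A_1^\top A_1=I-A_2^\top A_2$, and whp $\|A_2\|=m(\hat L,L_0)\le Ch^2$ by Theorem 1. The stated representation follows, with $\hat D^\top=A_2A_1^{-1}$ and $\hat G=h^2A_1\hat H^{-2}A_1^\top$. For large $C_0$, whp $\hat G\in\mathcal G$ and $\|\hat D\|\le C_0h^2$.

Put $F(G,D)=\frac n2\mathrm{CM}_n\{M(G,D)\}$. The constraint $\lambda_1\le n^2$ is inactive, so $\nabla_DF(\hat G,\hat D)=0$. Fix $\Delta\in\mathbb R^{r\times(p-r)}$, and let primes denote derivatives in $D$ along $\Delta$. Set
$$\zeta_i=\dot g_i^\top\Delta\xi_i=(\operatorname{vec}\Delta)^\top Z_i .$$
All bounds below are uniform over $G\in\mathcal G$ and $\|D\|\le C_0h^2$.

**Step 1: derivatives of the weights.** Without trimming, we must control isolated points. Define
$$d_i=\min_{j\ne i}\|U_{ij}\|,\qquad\rho_i=d_i+h\log n,\qquad\kappa_i=\rho_i/h^2,\qquad\mathcal I=\{i:d_i>h\}.$$
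Then $h^{-1}\le\kappa_i\le Ch^{-2}$, and $\rho_i\prec h$ outside $\mathcal I$. The open balls with centers $U_i$ and radii $d_i/2$ are disjoint, so $\sum_id_i^r\le C$ and $\sum_{\mathcal I}d_i\le Ch^{1-r}$. With Lemma 3(a), this yields
$$\sum_{i\in\mathcal I}\kappa_i\prec nh^3,\qquad\sum_{i\in\mathcal I}\kappa_i^2\prec nh,\qquad\sum_{i=1}^n\kappa_i^2s_i\prec nh. \tag{S.10}$$

Replacing $D$ by zero changes $\log K_{ij}$ by $O(1)$, so $W_{ij}(G,D)\le CW_{ij}(G,0)$. For a large constant $C_1$, comparison with the nearest neighbor gives $W_{ij}\le Ce^{-\log^2n}$ whenever $\|U_{ij}\|>C_1\rho_i$. Such pairs contribute less than any power of $n$ to the bounds involving $\rho_i$ or $\kappa_i$, and we omit them there.

Differentiation gives
$$W'_{ij}=-W_{ij}\Big(a_{ij}-\sum_lW_{il}a_{il}\Big),\qquad a_{ij}=h^{-2}(U_{ij}+DV_{ij})^\top G\Delta V_{ij}.$$
Here $|a_{ij}|\le C\kappa_i$ and $|a'_{ij}|\le Ch^{-2}\le C\kappa_i^2$. Hence
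$$|W'_{ij}|\le C\kappa_iW_{ij},\qquad |W''_{ij}|\le C\kappa_i^2W_{ij}.$$
Both derivatives have zero diagonals and zero row sums. Therefore $|(W'\mathbf f)_i|\le C\kappa_i\rho_i$ and $|(W''\mathbf f)_i|\le C\kappa_i^2\rho_i$. From $\sum_jW_{ij}^2\le Cs_i$ and (S.10),
$$\|W\|^2\le Cnh^4,\qquad\|W'\|^2\prec nh,\qquad\|W''\|^2+\|W''\mathbf f\|^2\prec nh^{-3}. \tag{S.11}$$

We claim also that
$$\|W'\mathbf f-\zeta\|^2\prec nh,\qquad\|B\|^2\prec nh^4. \tag{S.12}$$
First take $D=0$, where the second bound follows from Lemma 3(a). In the first bound, the rows in $\mathcal I$ contribute $O_\prec(nh)$ by (S.10). There are $O_\prec(nh)$ other rows with $q_i<h$, and each contributes $O_\prec(1)$.

In the remaining rows, $|B_i|\le Ch^{3/2}$ by Lemma 3, and $\|\mu_j-\mu_i\|\prec h^{1/2}$ by (A2). Hence
$$\begin{aligned}(W'\mathbf f)_i&=-\sum_jW_{ij}a_{ij}(f_j-f_i-B_i)\\&=\dot g_i^\top\sum_jW_{ij}t_{ij}t_{ij}^\top G\Delta(\xi_i-\xi_j)+O_\prec(h^{1/2})=\zeta_i+O_\prec(h^{1/2}),\end{aligned}$$
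where the last step is Lemma 3(b). This proves (S.12) at $D=0$.

By polarization, (S.11) also bounds mixed second derivatives. Moving from $0$ to $D$ thus changes $W'\mathbf f$ by $O_\prec(h^2\sqrt{nh^{-3}})=O_\prec(\sqrt{nh})$ in norm. It follows that $\|W'\mathbf f\|\prec\sqrt n$, so $B$ changes by $O_\prec(\sqrt n\,h^2)$. This proves (S.12).

**Step 2: the Hessian.** We have
$$F''=\|W'Y\|^2-\epsilon^\top W''Y+(B+W\epsilon)^\top W''Y .$$
Lemma 1, (S.11) and (S.12) give
$$\|W'Y-\zeta\|\prec\sqrt{nh},\quad\|B+W\epsilon\|\prec\sqrt n\,h^2,\quad\|W''Y\|+|\epsilon^\top W''Y|\prec\sqrt n\,h^{-3/2}.$$
As $\sqrt n\,h^2\ge1$, we get $F''=\|\zeta\|^2+O_\prec(nh^{1/2})$. By polarization and the law of large numbers, uniformly,
$$n^{-1}\nabla_D^2F=\Gamma+o_p(1). \tag{S.13}$$

**Step 3: the gradient.** From now on the weights are evaluated at $D=0$. Expanding $-F'=\{(I-W)\epsilon-B\}^\top W'Y$ gives
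$$\begin{aligned}-F'={}&\epsilon^\top\zeta+\epsilon^\top\{(I-W)^\top(W'\mathbf f-\zeta)-W^\top\zeta-W'^\top B\}\\&+\epsilon^\top(I-W)^\top W'\epsilon-B^\top W'\mathbf f .\end{aligned}$$
Each vector in braces has norm $O_\prec(\sqrt{nh})$. For the first, use Lemma 2 and (S.12). For the second, condition on $U_1,\dots,U_n$. Then $W$ is fixed and the $\zeta_i$ are independent, bounded and centered, so Lemma 1 applies. For the third, use $\|W'^\top B\|^2\le C\|W\|_{\rm op}^2\sum_i\kappa_i^2s_i$.

Also, $\|(I-W)^\top W'\|\prec\sqrt{nh}$, and the quadratic form has conditional mean $-\sum_{i,j}W_{ij}W'_{ij}\sigma_j^2$. Lemma 1 now yields
$$-F'=\epsilon^\top\zeta+\sum_{i,j}W_{ij}a_{ij}\theta_{ij}+O_\prec(\sqrt{nh}),$$
where
$$\theta_{ij}=B_i(f_j-f_i-B_i)+W_{ij}\sigma_j^2-\sum_lW_{il}^2\sigma_l^2 .$$
The $\theta_{ij}$ depend only on $U_1,\dots,U_n$, and $|\theta_{ij}|\le C(\rho_is_i^{1/2}+s_i)\le Cs_i^{1/2}$.

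In $a_{ij}$, split $V_{ij}=(\xi_j-\xi_i)+(\mu_j-\mu_i)$. The first part contributes $\sum_kc_k^\top\xi_k$, where the $c_k$ depend only on the $U_i$ and satisfy
$$\|c_k\|\le C\{y_k+(W^\top y)_k\},\qquad y_i=\kappa_is_i^{1/2}.$$
This contribution is $O_\prec(\sqrt{nh})$ by Lemmas 1 and 2 and (S.10). Thus
$$-F'(G,0)=\epsilon^\top\zeta+\sum_iJ_i+o_p(\sqrt n), \tag{S.14}$$
where
$$J_i=\sum_jW_{ij}a^\mu_{ij}\theta_{ij},\qquad a_{ij}^\mu=h^{-1}t_{ij}^\top G\Delta(\mu_j-\mu_i).$$
Define the vector $\mathbf J(G)$ by $\sum_iJ_i=(\operatorname{vec}\Delta)^\top\mathbf J(G)$. Integrating (S.13) from $0$ to $\hat D$ and using $\nabla_DF(\hat G,\hat D)=0$ gives
$$\operatorname{vec}\hat D=\{\Gamma^{-1}+o_p(1)\}\Big\{\frac1n\sum_i\epsilon_iZ_i+\frac1n\mathbf J(\hat G)+o_p(n^{-1/2})\Big\}. \tag{S.15}$$

**Step 4: parts (i) and (iii).** By (A2),
$$|J_i|\le C\kappa_i\min(1,\rho_iq_i^{-1/2})(\rho_is_i^{1/2}+s_i).$$
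The sum over $\mathcal I$ is $O_\prec(nh^3)$ by (S.10). Outside $\mathcal I$,
$$|J_i|\prec hq_i^{-1/2}s_i^{1/2}+s_i/h\le h^3/q_i+2s_i/h.$$
Since $\sum_i1/q_i=O_p(n)$ and $\sum_is_i\le Cnh^4$, these rows also sum to $O_\prec(nh^3)$. This proves (i).

If $\mu(u)=\mu_0+Au$, replace $V$ by $V-AU$. This leaves $\xi$ unchanged and makes $\mu$ constant, so that $\mathbf J=0$. In these coordinates, the minimizer has parameters
$$\tilde D=(I+\hat DA)^{-1}\hat D,\qquad\tilde G=(I+\hat DA)^\top\hat G(I+\hat DA),$$
which obey the same bounds after enlarging $C_0$. Steps 1–3 do not use orthogonality of the coordinates, so (S.15) holds for $\tilde D$. Then $\hat D=\tilde D+o_p(n^{-1/2})$, which proves (iii).

**Step 5: part (ii), rows of low density.** Assume (A5), and let $\mathcal L=\{i:q_i<h^2\}$. These points lie in $O(h^{\alpha-r})$ cubes of side $h$. Each cube contains $O(1)$ points of $\mathcal I$. Hence
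$$\sum_{\mathcal L}s_i\le Cnh^{4+\alpha},\qquad|\mathcal L\cap\mathcal I|\le Ch^{\alpha-r}.$$
Markov's inequality gives $|\mathcal L|\prec nh^2$. As $\mu$ is Lipschitz, $|J_i|\le C\kappa_i\rho_i(\rho_is_i^{1/2}+s_i)$.

On $\mathcal L\setminus\mathcal I$, this bound is $O_\prec(hs_i^{1/2}+s_i)$. By Cauchy–Schwarz, it sums to $O_\prec(nh^{4+\alpha/2})$.

On $\mathcal L\cap\mathcal I$, it is $O_\prec(d_i^2/h^2)$. If $r\le2$, then $\sum d_i^2/h^2\le Ch^{-2}\le C\sqrt{nh}$. If $r\ge3$, then Hölder's inequality and $\sum d_i^r\le C$ give
$$\sum_{\mathcal L\cap\mathcal I}d_i^2/h^2\le Ch^{-2}|\mathcal L\cap\mathcal I|^{1-2/r}\le Cnh^{4+\alpha/3}.$$
In all cases, $\sum_{\mathcal L}J_i=o_p(nh^4+\sqrt n)$.

**Step 6: part (ii), the other rows.** We first find an integrable bound. For $u,u'\in\mathcal O$,
$$\|\mu(u')-\mu(u)-\dot\mu(u)(u'-u)\|\le Cq(u)^{-1/2}\|u'-u\|^2 .$$
If $\|u'-u\|\le c\sqrt{q(u)}$, this follows from Taylor's formula, since $q\ge q(u)/4$ on the segment. Otherwise it follows from the Lipschitz property.

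For $q_i\ge h^2$, we thus have $|a^\mu_{ij}|\le C\|t_{ij}\|^2$ and, using Lemma 3,
$$a_{ij}^\mu=t_{ij}^\top G\Delta\dot\mu(U_i)t_{ij}+O(hq_i^{-1/2}\|t_{ij}\|^3),\qquad\theta_{ij}=hB_i\dot g_i^\top t_{ij}+O\{s_i(1+\|t_{ij}\|^2)\}.$$
The product of the leading terms is $hB_i$ times an odd cubic, whose weighted average is $O(hq_i^{-1/2})$ by Lemma 3(b). The weighted even moments are bounded. Hence
$$|J_i|\le Cs_i\le Ch^4/q_i. \tag{S.16}$$

We next compute the limit of each row. Fix $u\in\mathcal O$ at which $q$ is differentiable, as it is almost everywhere. If $U_i=u$, then (S.1), applied with $G$ and with $2G$, gives
$$\sum_jW_{ij}Q(t_{ij})=E[Q(T)\{1+h\ell(u)^\top T\}]+o(h),$$
$$h^{-4}\sum_jW_{ij}^2Q(t_{ij})=\frac{c_G}{q(u)}EQ(T/\sqrt2)+o(1).$$
Expand $g$ and $\mu$ at $u$ to order $k=2$, and $\sigma^2$ to order $k=0$. For any $\varepsilon>0$, the remainders at $u+ht$ are at most $\varepsilon\|ht\|^k+C_{\varepsilon,u}\|ht\|^{k+2}$. They are therefore controlled by the weighted moments of degree at most six. We obtain $h^{-2}B_i\to\beta_G(u)$ and
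$$h^{-2}\sum_jW_{ij}a_{ij}^\mu(f_j-f_i-B_i)\to E\{T^\top G\Delta\gamma_G(u,T)\},\qquad\sum_jW_{ij}a^\mu_{ij}\to\operatorname{tr}\{\Delta\dot\mu(u)\},$$
$$h^{-4}\sum_jW_{ij}^2\sigma_j^2\to\frac{c_G\sigma^2(u)}{q(u)},\qquad h^{-4}\sum_jW_{ij}^2\sigma_j^2a_{ij}^\mu\to\frac{c_G\sigma^2(u)}{2q(u)}\operatorname{tr}\{\Delta\dot\mu(u)\}.$$
Consequently, $h^{-4}J_i$ tends to
$$j_G(u)=\beta_G(u)E\{T^\top G\Delta\gamma_G(u,T)\}-\frac{c_G\sigma^2(u)}{2q(u)}\operatorname{tr}\{\Delta\dot\mu(u)\}.$$
On the event (S.1), the errors in these limits are bounded, uniformly in $G$, by a nonrandom $\varepsilon_n(u)\to0$. Moreover $|j_G|\le C/q$, since $\|\ell\|+\|\ddot\mu\|\le Cq^{-1/2}$. By (S.16),
$$\sup_G\big|h^{-4}J_i\mathbf 1\{q_i\ge h^2\}-j_G(U_i)\big|\le\min\{\varepsilon_n(U_i),C/q_i\}.$$
The expectation of the right side tends to zero by dominated convergence. The uniform law of large numbers applies to $j_G$, which is continuous on the compact set $\mathcal G$ and has an integrable envelope. Since $Ej_G(U)=\operatorname{tr}\{\Delta^\top b(G)\}$, we conclude with Step 5 that, uniformly on $\mathcal G$,
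$$n^{-1}\mathbf J(G)=h^4\operatorname{vec}b(G)+o_p(h^4+n^{-1/2}). \tag{S.17}$$
In particular, (S.15) gives $\hat D=O_p(n^{-1/2}+h^4)$.

**Step 7: the bandwidth.** Apply the same argument to the rows $B_i^2+\sum_jW_{ij}^2\sigma_j^2$, which are at most $Cs_i$. It gives $R\{M(G,0)\}=nh^4\{\mathcal R(G)+o_p(1)\}$. By (S.2), uniformly on $\mathcal G$,
$$2F(G,0)-\|\epsilon\|^2=nh^4\{\mathcal R(G)+o_p(1)\}.$$
Taylor's formula at $\hat D$ and (S.13) give
$$F(\hat G,0)-F(\hat G,\hat D)=O_p(1+nh^8)=o_p(nh^4).$$
As $F(\hat G,\hat D)\le F(G,0)$ for all $G\in\mathcal G$, we have $\mathcal R(\hat G)\le\min_{\mathcal G}\mathcal R+o_p(1)$.

This holds for every large $C_0$, while Theorem 1 keeps $\hat G$ in one fixed compact set. So $\mathcal R$ attains its global minimum in that set. The function $\beta_G$ is linear in $G^{-1}$, and $c_G$ is strictly convex in $G^{-1}$. The minimizer $G_*$ is therefore unique, and $\hat G\to_pG_*$. Since $b$ is continuous, (S.15) and (S.17) prove (ii). ∎

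### S4. Proofs of Corollary 1 and Proposition 1

The vectors $\epsilon_iZ_i$ are independent and identically distributed, with mean zero and covariance $\Lambda$. Also, $\sqrt n\,h^4$ tends to zero if $r\le3$, equals one if $r=4$, and diverges if $r\ge5$. Corollary 1 follows from (2.5) and the central limit theorem.

By (2.2), whp $\lambda_{r+1}(\hat M_p)<\log n<\lambda_r(\hat M_p)$. On this event $\hat r=r_0$, which proves Proposition 1. ∎
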